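\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rE}{\mathbb{E}}

\title{A one-step convergence proof for sampled bisimulation metrics\\
in deterministic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Castro's theorem that the bisimulation metric of a
finite deterministic Markov Decision Process is the almost sure limit of an
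online procedure driven by sampled transitions. The largest error of this
procedure need not shrink at a given step, but the largest \emph{expected}
error always contracts. Since the errors are nonnegative, this is enough. The
proof needs no auxiliary lemma, no division of time into sweeps and no
fixed-point iteration. It covers the on-policy metric and gives a geometric
bound on the expected error, which a two-state example attains.
\end{abstract}

\section{Introduction}
A {\bf finite Markov Decision Process (MDP)} has finite sets $\cS$ of states
and $\cA$ of actions, and a discount factor $\gamma\in[0,1)$. Taking action $a$
in state $s$ earns a real reward $\cR(s,a)$ and leads to a state with
distribution $\cP(s,a)$. The bisimulation metric $d_\sim$ of \citet{ferns04}
measures how well two states can be told apart by the rewards that follow them.

For deterministic MDPs, \citet{castro20} proposed computing $d_\sim$ one entry
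at a time: draw two states and an action, look one step ahead, and raise the
stored distance if the result is larger. His main result (Theorem~4 there) is
that the estimates converge to $d_\sim$ almost surely.

The obstacle to a direct proof is that a sample changes at most one entry, so
the largest error may stay where it is. The usual remedy is to wait until every
entry has received a useful update, and then to compare these random stretches
of time with the steps of a synchronous iteration. No waiting is needed if we
take the expectation \emph{before} the maximum over entries, because each entry
has a chance of improving at every step. Our contributions are:
\begin{enumerate}
  \item A self-contained proof of Castro's theorem, under its original
    hypotheses, from the analysis of a single update.
  \item A sharp bound on the expected error, which is the inequality that the
    proof establishes.
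\end{enumerate}
Contraction of a mean error is a familiar tool for other algorithms, and the
closest instance we know is due to \citet{lee21}. Section~\ref{sec:related}
describes what we share with earlier proofs and which of their steps we avoid.

\section{Background}
For a pseudometric $d$ on $\cS$ and distributions $\mu,\nu$ on $\cS$, the
Wasserstein distance $\cW_1(d)(\mu,\nu)$ is the least value of $\rE\,d(U,V)$
over all couplings of $U\sim\mu$ and $V\sim\nu$.

\begin{definition}[\citealp{ferns04}]
\label{def:bisim}
The {\bf bisimulation metric} $d_\sim$ is the unique pseudometric on $\cS$
satisfying
\[
d_\sim(s,t)=\max_{a\in\cA}\Big(|\cR(s,a)-\cR(t,a)|
  +\gamma\,\cW_1(d_\sim)\big(\cP(s,a),\cP(t,a)\big)\Big).
\]
\end{definition}

Inequalities between functions are entrywise, and $\|\cdot\|_\infty$ is the
maximum norm.

\section{The metric under deterministic transitions}
\begin{definition}
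An MDP is {\bf deterministic} if each $\cP(s,a)$ is the point mass at some
state $\cN(s,a)$.
\end{definition}

From now on the MDP is deterministic. For an ordered pair $x=(s,t)\in\cS^2$ and
an action $a$, write
\[
r(x,a)=|\cR(s,a)-\cR(t,a)|,\qquad xa=\big(\cN(s,a),\cN(t,a)\big).
\]
Two point masses have only one coupling, so Definition~\ref{def:bisim} reads
\begin{equation}
\label{eq:fix}
d_\sim(x)=\max_{a\in\cA}\big(r(x,a)+\gamma\,d_\sim(xa)\big).
\end{equation}
All we use about $d_\sim$ is that it is a nonnegative real solution of
\eqref{eq:fix}. Its existence and uniqueness are presupposed by the statement
of the theorem; for completeness, the appendix checks both.

\section{Convergence with sampled transitions}
Let $\cD$ be a distribution on $\cS^2\times\cA$ that gives every element
positive probability, and let $(x_1,a_1),(x_2,a_2),\dots$ be independent
samples from $\cD$. Castro's procedure starts from $d_0\equiv0$ and at step $n$
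sets
\begin{equation}
\label{eq:update}
d_n(x_n)=\max\big\{d_{n-1}(x_n),\; r(x_n,a_n)+\gamma\,d_{n-1}(x_na_n)\big\},
\end{equation}
keeping $d_n(x)=d_{n-1}(x)$ for $x\ne x_n$. Put
\[
p=\min_{x,a}\cD(x,a)>0,\qquad \rho=1-p(1-\gamma)<1.
\]

\begin{theorem}
\label{thm:main}
Almost surely $d_n\to d_\sim$. Moreover,
$\rE\,|d_\sim(x)-d_n(x)|\le\rho^n\|d_\sim\|_\infty$ for all $x$ and $n$.
\end{theorem}

\begin{proof}
We have $d_0\le d_\sim$, and if $d_{n-1}\le d_\sim$, then by \eqref{eq:fix}
both terms in the maximum \eqref{eq:update} are at most $d_\sim(x_n)$. Since no
entry is ever lowered, the errors $e_n=d_\sim-d_n$ satisfy
\begin{equation}
\label{eq:order}
0\le e_n\le e_{n-1}.
\end{equation}
Fix $x$ and an action $a$ attaining the maximum in \eqref{eq:fix}. If step $n$
draws $(x,a)$, then subtracting \eqref{eq:update} from \eqref{eq:fix} gives
\begin{equation}
\label{eq:hit}
e_n(x)\le\gamma\,e_{n-1}(xa).
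\end{equation}
This draw has probability $q=\cD(x,a)\ge p$ and is independent of $e_{n-1}$, so
\begin{equation}
\label{eq:mean}
\rE\,e_n(x)\;\le\;(1-q)\,\rE\,e_{n-1}(x)+q\gamma\,\rE\,e_{n-1}(xa)
\;\le\;\rho\,\max_{y\in\cS^2}\rE\,e_{n-1}(y).
\end{equation}
By induction, $\rE\,e_n(x)\le\rho^n\|d_\sim\|_\infty$ for every $x$. The
nonnegative series $\sum_n\sum_x e_n(x)$ therefore has finite mean. Hence it is
almost surely finite, and its terms tend to zero.
\end{proof}

This completes the proof of Castro's theorem. The remaining results are
consequences and variants.

\section{Consequences and sharpness}
Castro also applies his procedure to the {\bf on-policy} metric $d^\pi_\sim$ of
a deterministic policy $\pi:\cS\to\cA$, which is defined by
\[
d^\pi_\sim(s,t)=|\cR(s,\pi(s))-\cR(t,\pi(t))|
+\gamma\,d^\pi_\sim\big(\cN(s,\pi(s)),\cN(t,\pi(t))\big).
\]
In this version only the pair $(s,t)$ is sampled, and each state takes the
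action that $\pi$ prescribes.

\begin{corollary}
Theorem~\ref{thm:main} holds for the on-policy procedure, with $d^\pi_\sim$ in
place of $d_\sim$.
\end{corollary}
\begin{proof}
Apply it to the one-action MDP with rewards $\cR(s,\pi(s))$ and successors
$\cN(s,\pi(s))$.
\end{proof}

The bound on the mean also tells us how many samples suffice.

\begin{corollary}
\label{cor:tail}
For every $\varepsilon>0$,
\[
\Pr\big(\|d_\sim-d_n\|_\infty>\varepsilon\big)\le
\frac{|\cS|^2\,\|d_\sim\|_\infty}{\varepsilon}\,\exp\big(-np(1-\gamma)\big).
\]
\end{corollary}
\begin{proof}
Apply Markov's inequality to $\sum_x e_n(x)$ and use
$\rho\le\exp(-p(1-\gamma))$.
\end{proof}

The next example shows that the bound in Theorem~\ref{thm:main} can be an
equality, and that the error itself does not contract at every step.

\begin{example}
\label{ex:two}
Take one action, two absorbing states $s,t$ with rewards $1$ and $0$, any
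$\gamma\in(0,1)$, and uniform $\cD$. Then $p=1/4$ and
$d_\sim(s,t)=\|d_\sim\|_\infty=1/(1-\gamma)$. Each draw of $(s,t)$ multiplies
the error at $(s,t)$ by exactly $\gamma$, and other draws leave it alone. Thus
\[
\rE\,e_n(s,t)=(1-p+p\gamma)^n\,\|d_\sim\|_\infty=\rho^n\|d_\sim\|_\infty .
\]
On the other hand, each step draws $(s,s)$ or $(t,t)$ with probability $1/2$,
and in that case $\|e_n\|_\infty=\|e_{n-1}\|_\infty>0$.
\end{example}

Samples collected by an agent may be dependent. Inequalities \eqref{eq:order}
and \eqref{eq:hit} settle this case too, although without a rate.

\begin{proposition}
\label{prop:fair}
We have $d_n\to d_\sim$ along every sequence of samples in which each $(x,a)$
occurs infinitely often.
\end{proposition}
\begin{proof}
Neither \eqref{eq:order} nor \eqref{eq:hit} involves probability. By
\eqref{eq:order}, $e_n$ decreases to some $e\ge0$. Choose $x$ maximizing $e$,
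and $a$ attaining the maximum in \eqref{eq:fix}. Then \eqref{eq:hit} holds for
infinitely many $n$, so $e(x)\le\gamma\,e(xa)\le\gamma\,e(x)$. Hence
$e\equiv0$.
\end{proof}

\section{Related work}
\label{sec:related}
\citet{castro20} argues through a lemma on maximizing actions, a monotonicity
lemma, and Banach's theorem. Our \eqref{eq:order} is the content of his
monotonicity lemma, and the cancellation of rewards in \eqref{eq:hit} also
appears in his argument. He then asserts that
$\|e_n\|_\infty\le\gamma\|e_{n-1}\|_\infty$ with probability at least
$1-\delta$ once $n$ is large. Example~\ref{ex:two} shows that this step fails
as written for $\delta<1/2$. Inequality \eqref{eq:mean} is a valid replacement
that keeps his plan of contracting at each step.

Asynchronous computation of bisimulation metrics was studied earlier by
\citet{comanici12}. \citet{ferns14} showed that these metrics are optimal value
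functions on pairs of states, which is the viewpoint of \eqref{eq:fix}.
\citet{castro21} prove convergence of a sampled update for the related MICo
distance by appeal to a general stochastic approximation theorem.

The simplest complete earlier proof that we know for an update of this kind is
that of \citet[Theorem~1]{tian22}, for value iteration with sampled states and
actions. Their algorithm stores a best-so-far action and allows stochastic
transitions, but their argument carries over to \eqref{eq:update}. Like ours,
it uses monotonicity and a comparison with an optimal action. It then
(i)~constructs random times between which every state is updated with its
optimal action, and shows that they are almost surely finite;
(ii)~bounds the estimates above and below by the iterates of two synchronous
Bellman operators; and
(iii)~invokes the convergence of both iterations to identify the limit.
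Here the single average \eqref{eq:mean} and a geometric series replace these
three steps. Their rate needs a further proof, by a union bound over sweeps,
and gives a sample size containing the product of $\ln(1/\varepsilon)$ and
$\ln(1/\delta)$, where $\delta$ is the failure probability. In
Corollary~\ref{cor:tail} these terms are added.

Sweeps likewise underlie the textbook treatments of asynchronous dynamic
programming \citep[Section~2.6]{bertsekas22} and deterministic Q-learning
\citep[Chapter~13]{mitchell97}. Passing to a monotone limit, as we do in
Proposition~\ref{prop:fair}, is the standard device of chaotic iteration
\citep{cousot77}; Theorem~\ref{thm:main} does not use it.

One-step bounds in expectation are standard for randomized linear solvers
\citep{leventhal10,frommer22}. For Q-learning with independent samples and step
size $\alpha$, \citet[Section~III]{lee21} show that the mean of a linear
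comparison system, built from an optimal policy, contracts in the maximum norm
by $1-\alpha p(1-\gamma)$. Our $\rho$ is this factor at $\alpha=1$, and it
arises from the same calculation. In their setting the error has no fixed sign,
so they go on to use a Lyapunov function and a second comparison system. For
\eqref{eq:update} the error is nonnegative, and the bound on its mean finishes
the proof.

\section{Conclusion}
Castro's procedure converges because its errors are nonnegative and their
largest mean contracts at every step. Determinism enters through
\eqref{eq:hit}, where the successor $xa$ does not depend on the current
estimate. With stochastic transitions the optimal coupling does depend on that
estimate, so a one-step bound of this kind would require a further argument.

\appendix
\section{The metric is well defined}
We verify the known fact that exactly one pseudometric solves \eqref{eq:fix}.
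Define
\[
d(x)=\sup_{b_0,b_1,\ldots\in\cA}\;\sum_{k\ge0}\gamma^k\,
r(xb_0\cdots b_{k-1},\,b_k),
\]
where the actions are applied to $x$ from left to right. This is finite, since
$r$ is bounded and $\gamma<1$. For a fixed action sequence and $x=(s,t)$, each
summand has the form $|f(s)-f(t)|$ for some function $f$ on $\cS$. Sums and
suprema of pseudometrics are pseudometrics whenever they are finite, so $d$ is
one. Separating the choice of $b_0$ from the later choices shows that $d$
solves \eqref{eq:fix}.

For uniqueness, the proof of Theorem~\ref{thm:main} applies to any nonnegative
real solution of \eqref{eq:fix}. Any two such solutions are thus almost sure
limits of the same sequence $d_n$, and so they coincide.

\end{document}
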